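# Interactive Search for Some of the Top-k: How Many Tuples Come for the Price of One?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A system can find one of a user's top-$k$ tuples by asking the user to compare pairs of tuples. We study how many *more* of the top-$k$ it can return for the same effort. There are $n$ tuples with $d$ attributes, and the user has an unknown linear utility function. The system must return $j$ tuples such that, with probability $1-\delta$, every one of them is in the top-$k$.

For $d\ge3$, the worst-case effort does not grow gradually with $j$. It has a threshold at

$$j=\Theta\big(\delta^{\lfloor (d-1)/2\rfloor}k\big).$$

For fixed $d$ and $\delta$, every output size below the threshold costs $\Theta(n/k)$ questions, as a single tuple does. Every output size above it costs $\Theta\big(j+n/(k-j+1)\big)$. For $d=3$ and $d=4$ the threshold is sharp: to first order, $\delta k$ tuples are free, and each further tuple costs one question. For $d=2$ there is no such threshold.

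## 1 INTRODUCTION

Suppose that Bob wants to buy a used car. He cannot state his weights for price, age and mileage, but he can say which of two cars he prefers. Wang, Wong and Xie [1] use such comparisons to find one of his top-$k$ cars. They return a single car because a longer list appears to require much more interaction. Their evidence includes a user study with lists of 1, 5, 10, 15 and 20 of the top-20 cars [1, Section 6.5.2]. They prove no bound for lists.

Bob may well want a list, since some cars will be sold before he calls. What does a list of $j$ cars cost? A short interaction learns his preference approximately, which gives a long list with *few* wrong entries. The difficulty is to have *no* wrong entry. Checking each entry takes $j$ questions, and this is unavoidable in the worst case if the system must never err.

We show that a small error probability changes the picture. A constant fraction of the top-$k$ can then be returned unchecked, provided that it is drawn with suitable correlations. For example, let $d=4$, $k=n/10$ and $\delta=5\%$. Then 4.9% of the top-$k$ can be returned after a number of questions independent of $n$. Returning 5.1% can require $k/1000-1$ questions.

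We make three contributions.

1. We determine the threshold in every dimension $d\ge3$, up to a factor depending only on $d$, with matching bounds on the number of questions on both sides.
2. We determine its exact location for $d\in\{3,4\}$, and the marginal cost beyond it.
3. We give an asymptotically optimal deterministic algorithm for every $j$ when $d=2$.

Section 2 reviews earlier work. Section 3 defines the problem and states the results. Sections 4 and 5 give the algorithms, and Section 6 concludes. Every sketched proof is given in full in Appendix A.

## 2 RELATED WORK

**Interactive queries.** Interactive regret minimization [2, 3, 4] seeks one tuple of nearly maximum utility. For one of the top-$k$, [1] proves a lower bound of $\Omega(\log(n/k))$ questions and matches it for $d=2$. Its logarithmic expected bound in higher dimensions, like that of [5], averages over a nearly uniform distribution on rankings. Our guarantees hold for each user.

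**Reliable learning.** The closest lower bound is due to Kane, Lovett, Moran and Zhang [6]. They show that labeling *all* of $n$ points in $\mathbb R^3$ by an unknown halfspace can take $\Omega(n)$ label and comparison queries. In the reliable model [7, 8], a learner may abstain but may never be wrong. Our problem permits abstention together with a probability $\delta$ of being wrong anywhere. To our knowledge, the dependence of the achievable output size on $\delta$ and $d$ has not been determined before.

**Techniques.** Our device for making comparisons uninformative (Lemma A.1) adapts the idea of [6]. We combine it with the usual probabilistic construction of dispersers [11]. Lemma 5.3 follows the argument behind Matoušek's shallow partition theorem [9]. Planar separators have been combined with shallow cuttings before, for example in [10].

Table 1 summarizes our bounds.

| Dimension | Output size | Number of questions |
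|---|---|---|
| $2$ | any | $\Theta(\log(n/\sigma))$ |
| $3,4$ | $j\le(1-\varepsilon)\delta k$ | $\Theta(n/k)$ |
| $d\ge5$ | $j\le c_d\,\delta^t k$ | $\Theta(n/k)$ |
| $d\ge3$ | $j\ge(1+\varepsilon)\delta^t k$ | $\Theta(j+n/\sigma)$ |

*Table 1: Bounds for fixed $d,\delta,\varepsilon$, where $t=\lfloor(d-1)/2\rfloor$ and $\sigma=k-j+1$.*

## 3 PROBLEM DEFINITION

We use the model of [1]. The system knows a set $D\subset(0,1]^d$ of $n$ points. The user has a hidden *utility vector* $u$, with positive entries summing to 1, and ranks the points by decreasing $u\cdot p$. We consider only utility vectors that produce no ties on $D$. A question displays two points of $D$, and the user names the better one.

Throughout, $1\le j\le k\le n/2$ and $0\le\delta\le1/2$. We write

$$\sigma=k-j+1,\qquad t=\lfloor (d-1)/2\rfloor .$$

**Problem 1 (Some of the Top-$k$).** *Return $j$ distinct points such that, for every utility vector, all of them are in the top-$k$ with probability at least $1-\delta$.*

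The probability is over the algorithm's random bits. Let $Q=Q_d(n,k,j,\delta)$ be the least number such that, for every $D$, some algorithm solves Problem 1 with at most $Q$ questions in every run. We count only questions, not computation. Hidden constants may always depend on $d$.

**Theorem 3.1.** *For each $d\ge3$ there is $c_d>0$ such that the following holds for all fixed $\delta>0$ and $\varepsilon\in(0,1)$.*

- *(a) If $j\le c_d\,\delta^tk$, then $1+Q=\Theta(n/k)$.*
- *(b) If $j\ge(1+\varepsilon)\delta^tk$, then $1+Q=\Theta(j+n/\sigma)$.*

**Theorem 3.2.** *Let $d\in\{3,4\}$, and fix $\delta>0$ and $\varepsilon\in(0,1)$. If $j\le(1-\varepsilon)\delta k$, then $Q=O(n/k)$. For every $j$,*

$$j-\delta k-1\;\le\; Q\;\le\;\max\{j-\delta k,0\}+\varepsilon k+O(n/\sigma).$$

The jump persists when $\delta$ tends to zero with $n$.

**Theorem 3.3.** *Let $d\ge3$, $\delta>0$ and $\varepsilon\in(0,1)$. The following holds with $c>0$ and all hidden constants depending only on $d$ and $\varepsilon$.*

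- *(a) If $j\le c\,\delta^{t+\varepsilon}k$, then $Q=O\big(\frac nk\log\frac1\delta+\log^3\frac1\delta\big)$.*
- *(b) If $j\ge\delta^{t-\varepsilon}k$, then $1+Q=\Omega(j)$.*

The lower bounds all follow from the next theorem. Let $\psi(z)=\ln z-1+1/z$, which is positive and increasing for $z>1$.

**Theorem 3.4.** *Let $d\ge3$.*

- *(a) $1+Q\ge n/(4\sigma)$.*
- *(b) $Q\ge j-\delta k-1$.*
- *(c) If $j=\lambda\delta^tk$ with $\lambda>1$, then*

$$Q\;\ge\;\frac{\big(1-\lambda^{-1/(2t)}\big)\,\psi(\sqrt\lambda)}{t\ln(e/\delta)}\,j-2 .$$

*Proof Sketch.* For (c), the plausible answers are the edges of a sparse random $t$-partite hypergraph, embedded with two attributes per part. The user dislikes exactly the edges through one hidden vertex, and a question tests only one edge. Any $j$ edges cover more than a $\delta$ fraction of the vertices, so the excess must be tested. □

The best of $\lceil (n/k)\ln(1/\delta)\rceil$ random points solves the case $j=1$. By part (a), the price of one tuple is therefore $\Theta(n/k)$ for fixed $\delta>0$ and $d\ge3$.

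## 4 2D ALGORITHM

We extend the partition-and-search scheme of [1]. Write $u=(x,1-x)$. The values of $x$ at which two points tie cut $(0,1)$ into cells, and the ranking is constant in each cell.

Scan the cells from left to right. Extend the current group of cells as long as some $j$ points are in the top-$k$ throughout it, and otherwise start a new group. Each boundary between groups is a tie of two points, and comparing them tells on which side the user lies. Binary search finds the user's group, and we return its $j$ points.

**Theorem 4.1.** *For $d=2$, we have $\log_2(n/\sigma)-2\le Q\le\lceil\log_2(1+n^2/\sigma^2)\rceil$. The upper bound is attained without error.*

*Proof.* Between the first cell of a group and the first cell of the next, at least $\sigma$ of the initial top-$k$ points leave the top-$k$ at some time. A point of initial rank $k+1-i$ must be overtaken at least $i$ times in order to leave. Each group but the last therefore accounts for at least $\sigma(\sigma+1)/2$ crossings. Each pair of points crosses at most once, so there are at most $1+n^2/\sigma^2$ groups.

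For the lower bound, space the points equally on a circular arc centered at the origin. Each of the $n-k+1$ windows of $k$ consecutive points is the top-$k$ of some user, and a $j$-set lies in at most $\sigma$ windows. Choose the window uniformly. With its random bits fixed, the algorithm has at most $2^Q$ outputs. Hence $2^Q\sigma\ge(1-\delta)(n-k+1)\ge n/4$. □

## 5 HIGH DIMENSIONAL ALGORITHM

Our algorithms have two steps. The first finds a pivot in the top-$k$ and a set $H$, almost all of which is at least as good as the pivot. The second draws from $H$ a large subset that probably avoids all the exceptions.

### 5.1 Preliminaries

We use five published results.

- **(F1) Selection [12].** The element of a given rank among $M$ elements, and the set of better elements, can be found with $O(M)$ comparisons.
- **(F2) Optimal PAC learning [13].** For a class of VC dimension $v$, there is one learner with the following property for every $\beta\in(0,1)$. Given $M-1$ independent examples labeled by a member of the class, it has error $O((v+\ln(2/\beta))/M)$ with probability at least $1-\beta$.
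- **(F3) Shallow cuttings [9].** Take $M$ hyperplanes in $\mathbb R^b$, with $b\ge2$ fixed, and let $1\le r\le M$. The points with at most $M/r$ hyperplanes above them can be covered by $O(r^{\lfloor b/2\rfloor})$ possibly unbounded simplices, each crossed by at most $M/r$ hyperplanes.
- **(F4) Nets [14].** For a probability measure and ranges of bounded VC dimension, some set of at most $\rho$ support points meets every range of measure greater than $C(\log\rho)/\rho$. Here $\rho\ge2$, and $C$ depends only on the VC dimension.
- **(F5) Separators [15].** From a vertex-weighted planar graph on $N$ vertices, one can delete $O(\sqrt{N/\theta})$ vertices so that each remaining component has at most a $\theta$ fraction of the total weight.

Given a pivot $p\in D$, a set $H\subseteq D$ and a utility vector $w$, let

$$B_w=\{q\in H: w\cdot q<w\cdot p\}.$$

We call $w$ *$\gamma$-light on $H$* if $|B_w|\le\gamma|H|$.

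### 5.2 Finding a Pivot

For a pivot $p$, let $A=\{q\in D:u\cdot q\ge u\cdot p\}$. Thus $|A|$ is the rank of $p$, and $B_u=H\setminus A$.

**Lemma 5.1.** *Let $0<s\le k$ and $0<\eta\le1/2$. With $O(\frac ns\log\frac1\eta)$ questions one can find $p$ and $H$ such that, with probability at least $1-\eta$,*

$$k-s<|A|\le k\qquad\text{and}\qquad |H\,\triangle\, A|<s.$$

*Proof Sketch.* Binary search a random sample for the pivot. The rank of a candidate is estimated by learning the halfspace above it and counting the points of $D$ in the hypothesis. □

On success, $A$ lies in the top-$k$ and $|H\cap A|>k-2s$. Checking points one at a time gives a first bound.

**Corollary 5.2.** *For $\delta>0$, we have $Q=O(j+\frac n\sigma\log\frac1\delta)$.*

*Proof.* Use $s=\sigma/4$ and $\eta=\delta/2$. On success, $|H\cap A|\ge j$ and at least two thirds of $H$ lies in $A$. Compare $3j+\lceil5\ln(2/\delta)\rceil$ distinct random points of $H$ with $p$, or all of $H$ if it has fewer points. By Hoeffding's inequality for sampling without replacement, this finds $j$ points of $A$ except with probability $\delta/2$. □

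### 5.3 Returning Unchecked Points

**Lemma 5.3.** *For $d\ge3$ there is $a_d\in(0,1]$ with the following property. For every $p$, $H$ and $\alpha\in(0,1]$, there is a distribution on sets $T\subseteq H$ with $|T|\ge a_d\alpha^t|H|$ such that*

$$\Pr[T\cap B_w\ne\emptyset]\le\alpha$$

*for every $w$ that is $(\alpha/12)$-light on $H$.*

*Proof Sketch.* By the minimax theorem, we may fix a distribution on $w$. Projecting from $p$ turns the sets $B_w$ into halfspaces of $\mathbb R^{d-1}$. Most points lie in few of them, and we take the most populated simplex of a shallow cutting. □

The distribution does not depend on the user, so drawing from it needs no questions. Algorithm 1 uses $L$ stages of draws. One stage gives the largest output, while more stages give a better dependence on $\delta$.

**Algorithm 1.** *Parameter:* an integer $1\le L\le\log_2(4/\delta)$.

1. Set $\alpha=(\delta/4)^{1/L}$, $\gamma=\alpha/12$, $R=\lceil\log_2(4L/\delta)\rceil$ and $M=\lceil\gamma^{-1}\ln(4LR/\delta)\rceil$.
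2. Obtain $p$ and $H_0$ from Lemma 5.1 with $s=\gamma k/2$ and $\eta=\delta/4$.
3. For $\ell=1,\dots,L$, repeat the following at most $R$ times.
   - Draw $T\subseteq H_{\ell-1}$ by Lemma 5.3.
   - Compare $M$ independent uniform points of $T$ with $p$.
   - If none is worse than $p$, accept $H_\ell=T$ and end the stage.
4. Return $j$ points of $H_L$. If any step cannot be completed, return arbitrary points.

**Theorem 5.4.** *Let $c_d=a_d/(2\cdot4^t)$. If $j\le c_d^L\,\delta^tk$, then Algorithm 1 solves Problem 1 with*

$$O\Big(\delta^{-1/L}\Big(\frac nk\log\frac1\delta+L\log^2\frac1\delta\Big)\Big)$$

*questions.*

*Proof.* The question count is the cost of Lemma 5.1 plus $LRM$.

Call a set *good* if at most a $\gamma$ fraction of it lies outside $A$, and *clean* if it is contained in $A$. If step 2 succeeds, then $|H_0|\ge k/2$ and $H_0$ is good. Given any history, a draw from a good set is clean with probability at least $1-\alpha\ge1/2$. A clean draw is always accepted. Each of the following events therefore has probability at most $\delta/4$.

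1. Step 2 fails.
2. A set that is not good is accepted. The probability is at most $LR(1-\gamma)^M$.
3. A stage that starts from a good set accepts nothing. The probability is at most $L2^{-R}$.
4. Every stage starts from a good set and has a first draw that is not clean. The probability is at most $\alpha^L$.

If none of these occurs, then some $H_\ell$ is clean, and so is its subset $H_L$. Moreover, $|H_L|\ge a_d^L(\delta/4)^tk/2\ge j$. □

### 5.4 Three and Four Dimensions

A 3-dimensional instance becomes 4-dimensional if we add a constant attribute, so assume $d=4$. Here planarity removes the constant-factor loss in Lemma 5.3.

**Lemma 5.5.** *Let $d=4$. For each $\xi\in(0,1)$ there is $\gamma>0$ with the following property. For every $p$, nonempty $H$ and integer $0\le m\le|H|/2$, there is a distribution on $m$-element sets $T\subseteq H$ such that*

$$\Pr[T\cap B_w\neq\emptyset]\le \frac m{|H|}+\xi$$

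*for every $w$ that is $\gamma$-light on $H$.*

*Proof Sketch.* Most vectors $q-p$ lie in the cone cut out by a net of utility vectors. This is a cone over a 3-dimensional polytope. A separator of its graph splits these points into small groups, so that almost every $B_w$ meets at most one group. □

Some single point is always included with probability at least $m/|H|$. The lemma says that avoiding an entire light halfspace is almost as easy as avoiding one point.

**Algorithm 2.** *Parameter:* $\varepsilon\in(0,1)$.

1. Set $\xi=\eta=\varepsilon\delta/4$, and take $\gamma$ from Lemma 5.5.
2. Obtain $p$ and $H$ from Lemma 5.1 with $s=\min\{\sigma/2,\varepsilon k/4,\gamma k/2\}$.
3. Draw $T$ by Lemma 5.5 with $m=\min\{j,\lfloor(1-\varepsilon)\delta k\rfloor\}$.
4. If $m<j$, compare points of $H\setminus T$ with $p$ until $j-m$ points of $A$ are found, using at most $j-m+s$ questions.
5. Return $T$ and the points found. If any step cannot be completed, return arbitrary points.

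*Proof of Theorem 3.2.* The lower bound is Theorem 3.4(b).

Suppose that step 2 succeeds. Then $|H|>(1-\varepsilon/2)k$, so $u$ is $\gamma$-light on $H$ and $m/|H|\le(1-\varepsilon/2)\delta\le 1/2$. Also $|H\cap A|\ge j$ and $|H\setminus A|<s$, so step 4 succeeds. The total error probability is thus at most

$$\eta+(1-\varepsilon/2)\delta+\xi=\delta .$$

Step 2 costs $O(n/\sigma)$ questions. Step 4, if executed, costs at most $j-\delta k+\varepsilon k+1$. If $j\le(1-\varepsilon)\delta k$, then step 4 is skipped and $\sigma\ge k/2$. □

### 5.5 Summary

*Proof of Theorem 3.1.* Part (a) follows from Theorem 5.4 with $L=1$ and Theorem 3.4(a). Part (b) follows from Corollary 5.2 and Theorem 3.4(a, c). □

*Proof of Theorem 3.3.* For (a), apply Theorem 5.4 with $L=\lceil\varepsilon\log(1/\delta)/\log(1/c_d)\rceil$, which is admissible since $c_d\le1/2$. Then $c_d^L\ge c_d\delta^\varepsilon$ and $\delta^{-1/L}\le c_d^{-1/\varepsilon}$.

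For (b), apply Theorem 3.4(c). Here $\lambda\ge\delta^{-\varepsilon}\ge2^\varepsilon$, so $1-\lambda^{-1/(2t)}=\Omega(1)$ and $\psi(\sqrt\lambda)=\Omega(\ln(e/\delta))$. □

## 6 CONCLUSION

With at least three attributes, the worst-case trade-off between output size and user effort is a jump, located at $\Theta(\delta^{\lfloor(d-1)/2\rfloor}k)$ tuples. Below it, a list costs only a constant factor more than one tuple, for fixed $d$ and $\delta$.

The results are asymptotic. The constants are large, and we report no experiments. Our hard datasets use exponentially separated scales, and some such feature is necessary, since [6] labels points of small bit length with few comparisons. For $d\ge5$, the behavior in the constant-factor window between $c_d\delta^tk$ and $\delta^tk$ remains open.

## Appendix A PROOFS

### A.1 Lower Bounds

We first show that a comparison can be made to reveal only one sign.

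**Lemma A.1.** *Let $y_1,\dots,y_n,z\in\mathbb R^d$, and let $W\subset\mathbb R^d$ be finite. Suppose that each $w\in W$ has $w\cdot z>0$, has $w\cdot y_i>0$ for exactly $k$ indices $i$, and has $w\cdot y_i<0$ for the others. Then there are points $p_1,\dots,p_n\in(0,1]^d$ and utility vectors $u_w$ such that, under $u_w$:*

1. *$p_i$ is in the top-$k$ if and only if $w\cdot y_i>0$;*
2. *for $i>l$, $p_i$ is better than $p_l$ if and only if $w\cdot y_i>0$.*

*Proof.* Let $x_i=\Lambda^iy_i$, with $\Lambda$ so large that $|w\cdot x_i|$ is strictly increasing in $i$ for every $w\in W$. The scores $w\cdot x_i$ are distinct and have both properties.

Choose a basis $z_1,\dots,z_d$ of vectors so close to $z$ that all products $w\cdot z_b$ are positive. Let $p_i$ be the coordinate vector of $x_i$ in this basis, and let $u_w=(w\cdot z_1,\dots,w\cdot z_d)$. Then $u_w\cdot p_i=w\cdot x_i$. Finally, normalize $u_w$, and translate and uniformly scale the points into $(0,1]^d$. No ranking changes. □

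**The embedding.** Let $1\le r\le t$. A *vertex* is a pair $(i,a)\in[r]\times[N]$. An *edge* $f\in[N]^r$ contains the vertices $(i,f_i)$. Since $2r+1\le d$, we may define

$$y(f)=(1,f_1,f_1^2,\dots,f_r,f_r^2,0,\dots,0)\in\mathbb R^d .$$

For $v=(i,a)$, let $w_v$ be the coefficient vector of the polynomial $(f_i-a)^2-\frac12$. Then $w_v\cdot y(f)$ is negative if $v\in f$ and positive otherwise. Let $z$ have ones in the $r$ squared coordinates and zeros elsewhere. Then $w_v\cdot z=1$ for every $v$.

We apply Lemma A.1 with $W=\{w_v\}$ to lists of vectors of the forms $\pm y(f)$ and $\pm z$. By property 2, each question either has a predetermined answer or tests whether the hidden vertex $v$ lies in one specified edge.

Choose $v$ uniformly, and fix the algorithm's random bits so that it errs on at most a $\delta$ fraction of the vertices. This gives a decision tree of depth at most $Q$, which we complete arbitrarily on unused branches. Its *default output* is the one reached when every test says "no". All but at most $rQ$ vertices lead to this output.

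**Lemma A.2.** *Suppose that in some list of $k$ edges, every $j$ entries together cover at least $xrN$ vertices, where $x\le1$. Then $Q\ge(x-\delta)N-1$.*

*Proof.* Use $y(f)$ and $-y(f)$ for each entry $f$, together with $n-2k$ copies of $-z$. Exactly $k$ of these vectors are positive under each $w_v$.

If the default output contains a point arising from $-z$ or from some $-y(f)$, it is correct for at most $r$ vertices. Otherwise it consists of $j$ points arising from vectors $y(f)$, and it is wrong for every vertex that these edges cover. In both cases it is wrong for at least $xrN-r$ vertices. Hence $xrN-r-rQ\le\delta rN$. □

*Proof of Theorem 3.4.* (a) Take $r=1$ and $N=\lfloor(n-j+1)/\sigma\rfloor\ge n/(2\sigma)$. Use $j-1$ copies of $z$, then $\sigma$ copies of $-y(a)$ for each $a\in[N]$, and copies of $-z$ for the remaining vectors. Exactly $j-1+\sigma=k$ vectors are positive under each $w_v$.

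Every output contains a point not arising from $z$, so it is correct for at most one vertex. The algorithm therefore succeeds on at most $Q+1$ vertices. This gives $Q+1\ge(1-\delta)N\ge n/(4\sigma)$.

(b) Apply Lemma A.2 with $r=1$, $N=k$, the edges $1,\dots,k$, and $x=j/k$.

(c) Take $r=t$ and $x=\delta\lambda^{1/(2t)}$. Then $\mu:=x^tk=j/\sqrt\lambda$, so $\delta<x<1$. Let $N$ be the largest integer strictly below

$$N_0=\frac{j\,\psi(\sqrt\lambda)}{t\,x\ln(e/x)} .$$

We claim that $Q\ge(x-\delta)N_0-2$. This is trivial if $N=0$. Otherwise, choose $k$ edges independently and uniformly.

Let $S$ be a set of at most $xtN$ vertices. By the AM–GM inequality, a random edge lies inside $S$ with probability at most $x^t$. By the Chernoff bound, at least $j$ entries lie inside $S$ with probability at most

$$e^{-\mu}(e\mu/j)^j=e^{-j\psi(\sqrt\lambda)} .$$

There are at most $(e/x)^{xtN}$ such sets $S$. Since $N<N_0$, the union bound is less than 1. Some list therefore satisfies the hypothesis of Lemma A.2, and the claim follows from $N\ge N_0-1$.

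To finish, use $(x-\delta)/x=1-\lambda^{-1/(2t)}$ and $\ln(e/x)\le\ln(e/\delta)$. □

### A.2 Finding a Pivot

*Proof of Lemma 5.1.* If $s<5$, use (F1) to find the top-$k$ and its worst point exactly. Otherwise put

$$\tau=s/5\ge1,\qquad \kappa=k-2\tau,\qquad M=\lceil C(n/\tau)\ln(1/\eta)\rceil,\qquad \zeta=M\tau/n,$$

where $C$ is a sufficiently large constant. Sample $x_1,\dots,x_M$ independently and uniformly from $D$.

Let $A_i$ be the set of points at least as good as $x_i$, and let $r_i=|A_i|$. Let $H_i\subseteq D$ be the hypothesis that (F2), applied to halfspaces, would produce from the other $M-1$ samples labeled by membership in $A_i$. There are constants $C_1,c_1>0$ such that, for all $y>0$,

$$\Pr\big[\,|H_i\triangle A_i|\ge y\;\big|\;x_i\big]\le C_1e^{-c_1My/n}.$$

**Two likely events.** Call $i$ *bad* if $|H_i\triangle A_i|\ge\max\{\tau,|r_i-\kappa|\}$. The rank $r_i$ is uniform in $[n]$. For each integer $h\ge1$, at most $5\tau$ ranks put this maximum in $[h\tau,(h+1)\tau)$. The expected number of bad indices is therefore at most

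$$5C_1\zeta\sum_{h\ge1}e^{-c_1h\zeta}\le\eta/2 .$$

Since $\kappa-2\tau>0$, the interval $I=[\kappa-2\tau,\kappa-\tau]$ contains at least $\tau/2$ ranks. The sample misses them all with probability at most $e^{-\zeta/2}\le\eta/2$.

**The search.** Call $i$ *high* if $|H_i|\le\kappa$, and *low* otherwise. Consider the samples in order from best to worst, with repeated points ordered by index. Add a high sentinel in front and a low sentinel at the end. Binary search maintains a high left end and a low right end, and stops when they are adjacent.

Each step applies (F1) to find the median of the samples between the two ends. This also reveals all labels needed to compute the median's hypothesis, because the samples outside the current interval are already placed. The intervals halve, so the total cost is $O(M)$. We return $p=x_a$ and $H=H_a$, where $a$ is the final left end. If that end is the sentinel, we return anything.

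**Correctness.** Suppose that no index is bad and that some sample has rank in $I$. A sample of rank at least $\kappa+\tau$ is then low, and a sample of rank at most $\kappa-\tau$ is high.

The final right end is thus the sentinel or has rank greater than $\kappa-\tau$. So the sample with rank in $I$ comes no later than the final left end. Hence $a$ is a real sample and $r_a\ge\kappa-2\tau$. Since $a$ is high, $r_a<\kappa+\tau$. It follows that $k-s<r_a\le k$. Since $a$ is not bad, $|H_a\triangle A_a|<2\tau<s$. □

### A.3 Drawing the Output

Both remaining lemmas concern a finite zero-sum game. One player chooses an admissible set $T$, and the other chooses one of the finitely many sets $B_w$ with $w$ light. We may assume that some light $w$ exists.

By the minimax theorem, it suffices to fix a distribution $\nu$ on finitely many light vectors and find *one* admissible $T$ for which $\nu\{w:T\cap B_w\neq\emptyset\}$ obeys the bound. The payoffs are 0 or 1, so it is enough to treat $\nu$ with rational probabilities.

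*Proof of Lemma 5.3.* Assume $H\ne\emptyset$. Represent $\nu$ by a multiset of $M\ge2/\alpha$ vectors.

For $q\in H$, put $z=(q-p)[d]$ and $y_i=(q-p)[i]-z$ for $i<d$. The entries of $w$ sum to 1, so

$$w\cdot(q-p)=z+\sum_{i<d}w[i]\,y_i .$$

Choose $H'\subseteq H$ with $|H'|\ge|H|/3$ on which $y_1$ has a constant sign $\chi\in\{-1,0,1\}$. If $\chi\ne0$, divide each $(y,z)$ by $|y_1|$. Map $q$ to $(y_2,\dots,y_{d-1},z)\in\mathbb R^{d-1}$. Then $q\in B_w$ exactly when its image lies strictly below the hyperplane

$$z=-\chi\,w[1]-\sum_{i=2}^{d-1}w[i]\,y_i .$$

Lower the $M$ hyperplanes slightly and perturb them into general position. This can be done so that no image lies on a hyperplane and the sets strictly below them are unchanged.

Each hyperplane has at most $\alpha|H|/12\le\alpha|H'|/4$ images below it, counted with multiplicity. So at least half of the images have at most $\alpha M/2$ hyperplanes above them. By (F3) with $r=2/\alpha$, these images are covered by $O(\alpha^{-t})$ simplices. Let $T$ consist of those of these points that lie in the most populated simplex. Then $|T|\ge a_d\alpha^t|H|$ for a suitable $a_d\in(0,1]$.

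A hyperplane above some point of $T$ either is above all of $T$ or crosses the simplex. There are at most $\alpha M/2$ hyperplanes of each kind. □

*Proof of Lemma 5.5.* Let $\theta=\xi/3$, let $\rho$ be a sufficiently large integer depending on $\xi$, and let $\gamma=\theta/\rho$.

**A cone containing most points.** The ranges $\{w:w\cdot x<0\}$, for $x\in\mathbb R^4$, have VC dimension at most 4. Take a net of at most $\rho-4$ vectors for $\nu$ by (F4). Add four linearly independent light vectors, which exist because the light vectors form a nonempty open subset of the utility space. Call the resulting set $W$, and let

$$K=\{x\in\mathbb R^4:w\cdot x\ge0\text{ for all }w\in W\},\qquad H'=\{q\in H:q-p\in K\}.$$

Every vector of $W$ is light, so $|H'|\ge(1-\theta)|H|\ge m$. The net property gives

$$\nu\{w:w\cdot x<0\}=O\big((\log\rho)/\rho\big)\qquad\text{for every }x\in K. \tag{1}$$

The cone $K$ is pointed because $W$ spans $\mathbb R^4$, and it contains the positive orthant. It is therefore the cone over a 3-dimensional polytope $\Pi$ with at most $\rho$ facets, and hence fewer than $2\rho$ vertices.

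**Groups.** Triangulate the facets of $\Pi$ without adding vertices. This gives a planar graph $G$ containing the edge graph of $\Pi$. Fix a vertex $v_0$. By shooting a ray from $v_0$ inside $\Pi$, we see that every vector of $K$ is a nonnegative combination of $v_0$ and the vertices of one triangle. Assign to each $q\in H'$ such a triangle for $q-p$.

Give each vertex a weight equal to the number of points whose triangle contains it. The total weight is $3|H'|$. By (F5), there is a vertex set $S\ni v_0$ of size $O(\sqrt{\rho/\theta})$ such that every component of $G-S$ has weight at most $\theta|H'|$.

The *group* of a component consists of the points whose triangle has a vertex in that component. Each group has at most $\theta|H'|$ points. The groups are disjoint, since the vertices of a triangle are pairwise adjacent.

**Most users meet at most one group.** Call $w$ *exceptional* if $w\cdot v<0$ for some $v\in S$. By (1), the exceptional vectors have measure $O(\log\rho/\sqrt{\rho\theta})$, which is at most $\theta$ for large $\rho$.

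Let $w$ be non-exceptional. The vertices $v$ with $w\cdot v<0$, if there are any, induce a connected subgraph. Indeed, each has a decreasing edge path to the face of $\Pi$ minimizing $w$, and the graph of that face is connected. These vertices avoid $S$, so they lie in a single component of $G-S$.

If $q\in H'\cap B_w$, then $w\cdot(q-p)<0$ while $w\cdot v_0\ge0$. Some vertex $v$ of the triangle of $q$ must then have $w\cdot v<0$. Thus $H'\cap B_w$ is empty or contained in a single group.

**The set $T$.** Arrange $H'$ in a cycle in which each group is consecutive. Let $T$ be a uniformly random run of $m$ consecutive points. It meets a given group with probability at most

$$\frac m{|H'|}+\theta\le\frac m{|H|}+2\theta .$$

Including the exceptional vectors, the expectation of $\nu\{w:T\cap B_w\ne\emptyset\}$ is at most $m/|H|+3\theta=m/|H|+\xi$. Some $T$ meets this bound. □
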